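# An Exponential Budget Threshold for Adaptivity in High-dimensional Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation (LSE) asks where an expensive black-box function exceeds a threshold. Active methods try to save evaluations by moving them toward the threshold boundary. We study how much any such method can save in dimension $d$, under noisy Gaussian process models with lengthscales of order $\sqrt d$. On the cube, one fixed design with $(1+o(1))N$ points is at least as accurate as every adaptive algorithm with $N$ evaluations. This holds for all polynomial budgets, and up to $\exp(d^{c})$ for Matérn kernels. For Matérn kernels on the sphere, we locate the transition: the saving factor tends to one if $\log N/d\to0$, and to infinity if $\log N/d\to\infty$. At superpolynomial budgets below the transition, we determine the optimal adaptive learning curve and show that random sampling attains it.

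## 1 Introduction

For a black-box function $f$ and a threshold $h$, an LSE algorithm must decide which inputs satisfy $f(x)\ge h$. Evaluations are costly, so most algorithms use earlier observations to sample near the boundary $f(x)\approx h$ (Bryan et al., 2005; Gotovos et al., 2013).

Ngo et al. (2026) carried this approach to 1000 dimensions with TRLSE. Their method combines trust regions with the dimension-scaled Gaussian process (GP) lengthscales of Hvarfner et al. (2024). They prove an accuracy bound of order $\sqrt{\gamma_N/N}$, where $\gamma_N$ is the maximum information gain. However, maximum-variance sampling satisfies the same bound without looking at any observed value. They also report that the Straddle heuristic often performs like random sampling. The question behind their work therefore remains: *how many evaluations can knowledge of the boundary save in high dimensions?*

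Two difficulties arise. First, high-dimensional learning curves have long plateaus, so nearly equal errors can correspond to very different budgets. Second, misclassification occurs in a thin band that the algorithm can locate. A lower bound valid on most of the domain may miss this band entirely.

We overcome both difficulties. Our contributions are:

1. For a general kernel, we construct one design whose posterior variance is smaller than that of any slightly smaller design, outside a set whose measure we bound explicitly (Theorem 4.1).
2. On the cube, we deduce that adaptivity saves a vanishing fraction of any growing polynomial budget. This covers the three kernel families used by Ngo et al., with Matérn smoothness $\nu>1$ (Theorem 4.2).
3. For Matérn kernels on the sphere, we prove that adaptivity becomes useful at the scale $\log N\asymp d$, and we give the optimal learning curve at superpolynomial budgets below that scale (Theorem 4.3).

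## 2 Related Works

**Level Set Estimation.** Gotovos et al. (2013) and Shekhar and Javidi (2019) give upper bounds for particular GP algorithms. Bect et al. (2019) prove consistency of sequential designs. Mason et al. (2022) obtain nearly optimal instance-dependent bounds on finite domains. In fixed dimension, adaptivity improves minimax rates for boundary estimation (Castro and Nowak, 2008). Our Algorithm 2 uses the two-stage idea of Castro et al. (2005). These works do not determine the saving when dimension and budget grow together.

**High-dimensional Active Learning.** Ha et al. (2021) and Ngo et al. (2026) propose high-dimensional LSE algorithms, without lower bounds. Țifrea et al. (2023) prove that margin-based sampling can be worse than passive sampling for linear classifiers. Cui et al. (2026) optimize selection schedules for online linear classification. These results concern particular policies or policy classes, whereas our lower bounds cover all algorithms.

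**Limits of Adaptivity.** The closest antecedent is the classical result that adaptivity does not help for *linear* problems under Gaussian priors (Wasilkowski and Woźniakowski, 1984; Kadane et al., 1988). There, the posterior loss does not depend on the observed values. In LSE it does, and the conclusion fails at large budgets.

**GP Learning Curves.** Ghorbani et al. (2021) establish the plateaus of high-dimensional kernel regression under random sampling. The function $V$ below is the spectral bound of Opper and Vivarelli (1999). Lemma A.1 uses the covariance recursion of Sollich and Halees (2002), and Algorithm 1 uses the integrated-variance criterion of Sacks et al. (1989). We prove the passive estimates that we need, but claim no novelty for them.

## 3 Methodology

### 3.1 Problem Definition

Let $\omega$ be a probability measure on a compact set $\mathcal X\subset\mathbb R^d$. Unmarked integrals are with respect to $\omega$. Let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

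The *risk* of an algorithm is the probability that it misclassifies an independent point $X\sim\omega$ relative to $h$. Let $R_{\rm ad}(N)$, $R_{\rm fix}(N)$ and $R_{\rm rand}(N)$ be the optimal risks with $N$ queries chosen adaptively, fixed in advance, and drawn independently from $\omega$, respectively. The *saving factor* is
$$\Gamma(N)=\frac1N\min\{n\ge N:\ R_{\rm fix}(n)\le R_{\rm ad}(N)\}.$$

Our applications use kernels
$$k(x,y)=\mathbb E_\theta\exp\Big(-\frac\theta2\sum_{i=1}^d\frac{(x_i-y_i)^2}{\ell_i^2}\Big),\qquad \theta>0,\quad \mathbb E\theta<\infty. \tag{1}$$
Constant $\theta$ gives the squared exponential kernel, and gamma-distributed $\theta$ gives the rational quadratic kernel. The density proportional to $\theta^{-\nu-1}e^{-\nu/\theta}$ gives the Matérn kernel, for which we always assume $\nu>1$.

We take $\omega$ uniform in two settings:

- **Cube:** $\mathcal X=[0,1]^d$ and $a\sqrt d\le\ell_i\le b\sqrt d$.
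- **Sphere:** $\mathcal X=\mathbb S^{d-1}$ and $\ell_i=\ell$. This is equivalent to radius $\sqrt d$ and lengthscale $\ell\sqrt d$.

The parameters $\sigma,h,a,b,\ell$ and the law of $\theta$ stay fixed as $d\to\infty$. Implicit constants may depend on them.

We use the following notation:

- A *design* $D$ is a finite multiset of inputs. Its posterior variance is $v_D(x)$, and $\bar v(D)=\int v_D$.
- $p_s$ is the $\mathcal N(0,s)$ density, $\Phi$ is the standard normal CDF, and $g(t)=(2\pi t)^{-1/2}$.
- $\rho(v)=\int_0^v p_{1-t}(h)g(t)\,dt$. By Lemma A.2, a fixed design $D$ has optimal risk $\int\rho(v_D)$.

### 3.2 A Universal Fixed Design

The first construction depends on neither the observations nor the threshold.

> **Algorithm 1.** Input: $N$ and $\delta\in(0,1]$. Set $m=\lceil\delta N\rceil$.
> 1. Choose $D^\circ$ minimizing $\bar v$ among designs of size $N+m$.
> 2. Choose $D_0$ minimizing $\bar v$ among designs of size $m$.
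> 3. Choose $D_1$ of size $m$ minimizing $\bar v(D^\circ\cup D_1)$.
> 4. Output $D^*=D^\circ\cup D_0\cup D_1$, of size $N+3m$.

### 3.3 Two-stage Boundary Sampling

The second construction works on the sphere at very large budgets.

> **Algorithm 2.** Input: $N$ and $h$. Set $\varepsilon=N^{-1/(4d)}$.
> 1. Take an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points. Query each point $\lceil\varepsilon^{-2}\rceil$ times.
> 2. Draw one $\zeta\sim\mathcal N(0,1)$. Let $G(z)$ be $\varepsilon\zeta$ plus the average observation at the net point nearest to $z$.
> 3. Set $u(z)=1+(G(z)-h)^2/\varepsilon^2$. Query $\lfloor N/2\rfloor$ independent points with density proportional to $1/u$.
> 4. Output the Bayes classifier given $G$ and the data from step 3.

## 4 Theoretical Analysis

Complete proofs are in Appendix A.

### 4.1 One Design Dominates All Smaller Designs

Let $\varphi(x)=k(x,\cdot)$ be the feature map. Suppose that $\varphi$ is $L$-Lipschitz, and that every 1-Lipschitz function $F$ satisfies
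$$\int e^{t(F-\int F)}\le e^{t^2\tau^2/2}\qquad(t\in\mathbb R). \tag{2}$$
This holds with $\tau^2=1/(2\pi)$ on the cube, and with $\tau^2=1/(d-2)$ for geodesic distance on the sphere (Ledoux, 2001). Put $\eta=L\tau$. In both settings, (1) gives $\eta^2=O(1/d)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(\omega)$, and define
$$\Lambda(N)=\sup_{J\ge1}\,(J\lambda_J)^2\min(J/N,\,N/J).$$

**Theorem 4.1 (Universal design).** *There is $c>0$, depending only on $\sigma$, such that the output of Algorithm 1 satisfies, for every design $D$ of size $N$,*
$$\omega\big\{x:\ v_D(x)<v_{D^*}(x)+c\delta^3\Lambda(N)\big\}\le2\exp\big(-c\delta^3\Lambda(N)/\eta^2\big).$$

**Proof sketch.** The square root of the variance reduction beyond $D_0$ is Lipschitz for every design, so it concentrates. On a plateau, extra points gain little. A subsampling argument shows that the entire reduction beyond $D_0$ is then small, and so are its fluctuations.

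### 4.2 Guarantee on the Cube

**Theorem 4.2 (No first-order saving).** *On the cube, suppose either that $k$ has the form (1) and $N\le d^A$ for a fixed $A$, or that $k$ is Matérn and $N\le\exp(d^{1/(30(\nu+1))})$. Then, for all sufficiently large $d$,*
$$R_{\rm fix}\big(N+3\lceil d^{-1/10}N\rceil\big)\le R_{\rm ad}(N).$$
*Algorithm 1 with $\delta=d^{-1/10}$ achieves this bound. Moreover, for any adaptive algorithm with $N$ queries, a randomized classifier based on $D^*$ reproduces the law of $(X,f(X),\text{predicted label})$ within total variation distance $\exp(-d^{1/10})$.*

The last statement covers the pointwise $\epsilon$-accuracy of Ngo et al. (2026). It also covers expected confusion counts, and hence the F1-score computed from them.

### 4.3 The Threshold on the Sphere

Write $k(x,y)=\sum_{j\ge0}c_jP_j(\langle x,y\rangle)$, where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. Let $d_j$ be the dimension of the spherical harmonics of degree $j$. Define
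$$V(n)=\sum_{j\ge0}\frac{c_j}{1+m_j(n)},\qquad m_j(n)=\frac{nc_j}{\sigma^2d_j}.$$

**Theorem 4.3 (Exponential budget threshold).** *Let $k$ be Matérn on the sphere, and let $d,N\to\infty$.*

*(a) If $\log N/d\to0$, then $\Gamma(N)\to1$.*

*(b) If $\log N/d\to0$ and $\log N/\log d\to\infty$, then both $R_{\rm ad}(N)$ and $R_{\rm rand}(N)$ have the form*
$$\rho\big(V((1+o(1))N)\big)\asymp\Big(\frac{\log(d/\log N)}{\log N}\Big)^{\nu/2}.$$
*In particular, $(1+o(1))N$ random queries match every adaptive algorithm with $N$ queries.*

*(c) If $\log N/d\to\infty$, then eventually $\Gamma(N)\ge N^{1/(9d)}$, so $\Gamma(N)\to\infty$. Algorithm 2 achieves this saving.*

**Proof sketch.** Near the transition, concentration leaves an exceptional set that may be larger than the boundary band. We control the band by integrating by parts along the linear component of $f$. In that direction $f$ has slope of order $\sqrt d$, while the posterior variance changes slowly. An algorithm therefore cannot confine its variance reduction to the band. Above the transition, prediction becomes local, and queries far from the boundary can be dropped.

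### 4.4 Practical Considerations

The results apply to every acquisition function and every trust-region rule. They assume a correctly specified prior, fixed positive noise and a fixed threshold. They are also asymptotic: $d^{-1/10}$ is not small at $d=1000$. They therefore do not contradict the benchmark results of Ngo et al. (2026).

On the cube, an optimal fixed design need not resemble a uniform sample. Beating random sampling there does not by itself show a benefit from locating the boundary, and an integrated-variance design is the more informative baseline. We do not claim that Algorithm 1 is computationally efficient.

### 4.5 A Conjectured Extension

We conjecture that the Matérn transition also occurs at $\log N\asymp d$ on the cube. Theorem 4.2 reaches only stretched-exponential budgets. On the sphere, the value of $\Gamma(N)$ when $\log N/d$ tends to a positive constant remains open.

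## 5 Conclusion

Under the GP models used for high-dimensional LSE, adaptive sampling saves a vanishing fraction of any growing polynomial budget. For Matérn kernels on the sphere, this persists for all subexponential budgets and fails for superexponential ones. An asymptotic explanation of gains from adaptivity at practical budgets must use something outside these models, such as unknown structure, vanishing noise or rare superlevel sets.

## Appendix A: Proofs of the Theoretical Results

### A.1 Auxiliary Results

For a positive semidefinite operator $M$ on the feature space, put
$$v_M(x)=\langle\varphi(x),(I+M)^{-1}\varphi(x)\rangle,\qquad \bar v(M)=\int v_M.$$
Then $v_D=v_{M_D}$, where $M_D=\sigma^{-2}\sum_{z\in D}\varphi(z)\otimes\varphi(z)$. Write $\Sigma_\xi=\int\varphi\otimes\varphi\,d\xi$ and $\Sigma=\Sigma_\omega$.

Under adaptive sampling, the posterior is Gaussian and is given by the fixed-design formulas (Bect et al., 2019). The same then holds at bounded stopping times. Below, $Z,Z'$ are fresh independent standard normals.

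**Lemma A.1 (Sampling).** *Let $z_1,z_2,\dots$ be independent with law $\xi$. Put $C_i=\mathbb E(I+M+M_{\{z_1,\dots,z_i\}})^{-1}$ and $b_i=\sup_z\langle\varphi(z),C_i\varphi(z)\rangle\le1$. Then*
$$C_n\preceq\Big(I+M+\sum_{i=0}^{n-1}\frac{\Sigma_\xi}{\sigma^2+b_i}\Big)^{-1}.$$

*Proof.* A query at $z$ reduces $\langle y,Cy\rangle$ by $\langle y,C\varphi(z)\rangle^2/(\sigma^2+\langle\varphi(z),C\varphi(z)\rangle)$. This is convex in the current covariance $C$. Jensen's inequality gives
$$C_{i+1}\preceq C_i-\frac{C_i\Sigma_\xi C_i}{\sigma^2+b_i}\preceq\Big(C_i^{-1}+\frac{\Sigma_\xi}{\sigma^2+b_i}\Big)^{-1},$$
where the second step uses $I-T\preceq(I+T)^{-1}$ for $T\succeq0$. Invert and iterate. ∎

Define $r(y,v)=\Phi(-|y|/\sqrt v)$, and $\rho_{y,s}(v)=\int_0^vp_{s-t}(y)g(t)\,dt$ for $0\le v\le s$.

**Lemma A.2 (Gaussian classification error).**

*(a) $\mathbb E\,r(y+\sqrt{s-v}\,Z,v)=\rho_{y,s}(v)$. This is the Bayes error when $f(x)-h$ has prior $\mathcal N(y,s)$ and a fixed Gaussian experiment leaves variance $v$.*

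*(b) If $0<v_0\le s/50$, then $\rho_{y,s}$ lies below its tangent at $v_0$ throughout $[0,s]$.*

*Proof.* (a) As distributions in $y$, $(\partial_v-\frac12\partial_y^2)r=g(v)\delta_0$. Hence $p_{s-v}*r(\cdot,v)$ has $v$-derivative $g(v)p_{s-v}$. It vanishes as $v\to0$.

(b) The derivative is $e^{-y^2/(2(s-v))}/(2\pi\sqrt{v(s-v)})$, which decreases on $(0,s/2]$. This settles $v\le s/2$. For $v>s/2$, the increase of $\rho_{y,s}$ from $v_0$ is at most $\frac12e^{-y^2/(2(s-v_0))}$. The tangent increases by at least the same exponential times $0.48/(2\pi\cdot0.14)>\frac12$. ∎

**Lemma A.3 (Linking variance to adaptive risk).** *Fix $x$ and an adaptive algorithm, possibly supplied with an initial non-adaptive Gaussian observation. Let $\mathcal N(\mu,v)$ be its final posterior for $f(x)$. Let $v_1>0$ be a constant no larger than the variance before the first query. Its error probability at $x$ is at least*
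$$\rho(v_1)-\Pr(v<v_1)+\mathbb E\Big[\mathbf 1_{v\ge v_1}\int_{v_1}^vp_{v-t}(\mu-h)g(t)\,dt\Big].$$
*A fixed design with variance $v_1$ at $x$ can reproduce the joint law of $f(x)$ and the predicted label within total variation distance $\Pr(v<v_1)$.*

*Proof.* Stop just before any query that would bring the variance at $x$ below $v_1$. This is a stopping time, because the new variance is known before the answer. The stopped posterior $\mathcal N(\mu',v')$ has $v'\ge v_1$, and the two runs agree on $\{v\ge v_1\}$.

Jointly with the stopped data, we can represent
$$f(x)=Y+\sqrt{v_1}Z',\qquad Y=\mu'+\sqrt{v'-v_1}\,Z.$$
Since $f(x)\sim\mathcal N(0,1)$, characteristic functions give $Y\sim\mathcal N(0,1-v_1)$. Lemma A.2(a) now gives $\mathbb E\rho_{\mu'-h,v'}(v_1)=\rho(v_1)$. The original error is at least $\mathbb E\rho_{\mu-h,v}(v)$. Restricting to $\{v\ge v_1\}$ and splitting the integral at $v_1$ proves the bound.

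The pair $(Y,f(x))$ has the law of the fixed design's posterior mean and $f(x)$. Given $Y$, the stopped data are independent of $f(x)$. They can therefore be simulated from that posterior mean. ∎

### A.2 Proof of Theorem 4.1

Put $n=N+m\le2N$, $M=M_{D^\circ}$ and $\alpha=\delta\sigma^2/(2+2\sigma^2)$. Define
$$\Delta=\bar v(D_0)-\bar v(D^\circ)\ge0,\qquad G=\bar v(D^\circ)-\bar v(D^\circ\cup D_1).$$

**Step 1: $\Delta\le2G/\alpha^2$.** Let $S=\int\langle\varphi,M(I+M)^{-2}\varphi\rangle$. The empirical law $\xi$ of $D^\circ$ satisfies $m\Sigma_\xi/(1+\sigma^2)\succeq\alpha M$. Lemma A.1 and the optimality of $D_0,D_1$ give
$$\Delta\le\bar v(\alpha M)-\bar v(M)\le S/\alpha,\qquad G\ge\bar v(M)-\bar v((1+\alpha)M)\ge\alpha S/2.$$
The last inequality in each chain holds separately for every eigenvalue of $M$.

**Step 2: $G\gtrsim\delta\Lambda(N)$.** Put $\beta=m/(1+\sigma^2)$, and let $t_i$ be the eigenvalues of $T=\Sigma^{1/2}(I+M)^{-1}\Sigma^{1/2}$. Lemma A.1 with $\xi=\omega$ and the Woodbury identity give
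$$G\ge\bar v(M)-\bar v(M+\beta\Sigma)=\sum_i\frac{\beta t_i^2}{1+\beta t_i}.$$

Fix $J$ with $\lambda_J>0$. Since $\operatorname{tr}M=n/\sigma^2$, fewer than $J/2$ eigenvalues of $M$ exceed $2n/(\sigma^2J)$. Consider vectors $y$ in the span of the top $J$ eigenvectors of $\Sigma$ for which $\Sigma^{1/2}y$ is orthogonal to the corresponding eigenvectors of $M$. They form a space of dimension at least $J/2$. By the min-max principle, at least $J/2$ of the $t_i$ are at least
$$t=\frac{J\lambda_J}{J+2n/\sigma^2}.$$
Since $J\lambda_J\le1$, we have $\beta t\le1$. Hence $G\ge J\beta t^2/4\gtrsim\delta(J\lambda_J)^2\min(J/N,N/J)$, with a constant depending only on $\sigma$.

**Step 3: concentration.** Put
$$q_D=(v_{D_0}-v_{D_0\cup D})^{1/2},\qquad q_*=(v_{D_0}-v_{D^*})^{1/2}.$$
Each has the form $\|B\varphi(x)\|$ with $\|B\|\le1$, so each is $L$-Lipschitz. Since $|D_0\cup D|=n$, we have $\int q_D^2\le\Delta$. Also $\int q_*^2\ge\Delta+G$, and (2) gives $\operatorname{Var}(q_*)\le\eta^2$. With $s=\alpha\sqrt G/4$, Step 1 yields
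$$\int(q_*-q_D)\ge\sqrt{\Delta+G}-\sqrt\Delta-\eta\ge s-\eta.$$

If $\eta\le s/2$, then (2) gives $q_*-q_D\ge s/4$ outside a set of measure at most $e^{-s^2/(128\eta^2)}$. Off that set,
$$v_D-v_{D^*}\ge q_*^2-q_D^2\ge s^2/16.$$
If $\eta>s/2$, the bound $2e^{-s^2/(128\eta^2)}$ exceeds one. Finally, $s^2\gtrsim\delta^3\Lambda(N)$ by Step 2. ∎

### A.3 Proof of Theorem 4.2

We first bound $\Lambda(N)$. For $E\subset\{1,\dots,d\}$, consider the orthonormal functions $u_E(x)=\prod_{i\in E}\sqrt{12}(x_i-\frac12)$. Coordinate reflections show that the kernel's quadratic form is diagonal on their span.

For independent $U,U'$ uniform on $[-\frac12,\frac12]$, Jensen's inequality and $z\sinh z\ge z^2$ give
$$\mathbb Ee^{-s(U-U')^2/2}\ge e^{-s/12},\qquad 12\,\mathbb E\big[UU'e^{-s(U-U')^2/2}\big]\ge\frac s{12}e^{-s/4}.$$
Put $T=\sum_i\ell_i^{-2}/12\asymp1$ and $w_i=\ell_i^{-2}/(12T)\asymp1/d$. For $|E|=j$, the diagonal entry of $u_E$ is therefore at least $\chi_jP(E)$, where
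$$P(E)=j!\prod_{i\in E}w_i,\qquad \chi_j=\frac1{j!}\mathbb E_\theta\big[(\theta T)^je^{-\theta T(1+Cj/d)}\big].$$

Let $\bar\jmath=\lceil2\log N/\log d\rceil\le d^{1/4}$ and $\chi=\min_{j\le\bar\jmath}\chi_j$. For polynomial budgets, $\chi\gtrsim1$. For Matérn kernels, restricting to $\theta T\in[j,j+\sqrt j]$ gives $\chi_j\gtrsim j^{-\nu-1}$ when $1\le j\le\bar\jmath$. In both cases $\chi^2\gtrsim d^{-1/15}$.

Draw $\bar\jmath$ independent coordinates with probabilities $w_i$. They are distinct with probability at least $1/2$. Along their successive initial sets, $P$ starts at one and is multiplied by factors in $[c/d,d^{-1/2}]$. It therefore visits the interval $[c/(N\sqrt d),\sqrt d/N]$.

Now $P(E)$ is the probability that the first $|E|$ draws form $E$. So the sets of size at most $\bar\jmath$ with $P(E)$ in that interval have total weight at least $1/2$. Some dyadic subinterval $[p,2p]$ carries weight $\gtrsim1/\log d$. It contains at least $J=\lceil c'/(p\log d)\rceil$ sets, so $\lambda_J\ge\chi p$. Consequently,
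$$\Lambda(N)\gtrsim\frac{\chi^2}{\sqrt d\log^3d}\gg d^{-3/5}.$$

With $\delta=d^{-1/10}$, Theorem 4.1 now gives, for large $d$ and every $D$ of size $N$,
$$\omega\{v_D<v_{D^*}+d^{-9/10}\}\le e^{-d^{1/10}}. \tag{3}$$

The kernel is bounded below by a positive constant, so a single observation already gives $v_{D^*}\le1-c$. Also $\rho'\gtrsim1$ on $(0,1-c/2]$. Apply Lemma A.3 with $v_1=v_{D^*}(x)+d^{-9/10}$ and integrate over $x$. Since (3) holds for every realized design,
$$R_{\rm ad}(N)\ge\int\rho(v_{D^*})+c'd^{-9/10}-e^{-d^{1/10}}\ge\int\rho(v_{D^*}).$$
The simulation statement follows from Lemma A.3 with $v_1=v_{D^*}(x)$. ∎

### A.4 Spectral and Passive Estimates on the Sphere

We use standard facts about spherical harmonics (Dai and Xu, 2013). The feature space splits by degree, with projections $\Pi_j$. For $\varphi_j=\Pi_j\varphi$ and every unit tangent vector $e$,
$$\|\varphi_j\|^2=c_j,\qquad \int\varphi_i\otimes\varphi_j=\mathbf 1_{i=j}\frac{c_j}{d_j}\Pi_j,\qquad \|\partial_e\varphi_j\|^2=c_je_j,$$
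where $e_j=j(j+d-2)/(d-1)$. Moreover,
$$d_j=\frac{(2j+d-2)(j+d-3)!}{j!\,(d-2)!},\qquad \frac{j+d-2}{j+1}\le\frac{d_{j+1}}{d_j}\le\frac{j+d}{j+1}. \tag{4}$$
Thus $d_j\ge\binom{j+d-3}{j}$ and $\sum_{i\le j}d_i\le\binom{j+d}{d}$.

**Lemma A.4 (Matérn spectrum).** *Uniformly in $d\ge3$, we have $c_j\asymp(j+1)^{-\nu-1}(1+j/d)^{-\nu}$ and $c_{j+1}/c_j=1+O(1/(j+1))$.*

*Proof.* In this proof, $\Gamma$ is the gamma function and $I$ is the modified Bessel function. The coefficient of $P_j(t)$ in $e^{-\theta(1-t)}$ is
$$a_j(\theta)=\Gamma(d/2)(2/\theta)^{d/2-1}d_je^{-\theta}I_{j+d/2-1}(\theta).$$
After rescaling, $c_j=C_0\int_0^\infty\theta^{-\nu-1}e^{-b_0/\theta}a_j(\theta)\,d\theta$ for constants $C_0,b_0>0$. We use the classical integral
$$\int_0^\infty\theta^{s-1}e^{-\theta}I_\mu(\theta)\,d\theta=\frac{\Gamma(s+\mu)\Gamma(\frac12-s)}{2^s\sqrt\pi\,\Gamma(1+\mu-s)},\qquad -\mu<s<\tfrac12.$$
Together with the duplication formula, it gives, for $j>\nu$,
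$$F_j(\nu):=\int_0^\infty\frac{a_j(\theta)}{\theta^{\nu+1}}\,d\theta=2^\nu\frac{\Gamma(\nu+\frac{d-1}2)}{\Gamma(\frac{d-1}2)}\cdot\frac{\Gamma(j-\nu)}{j!}\cdot\frac{(2j+d-2)\Gamma(j+d-2)}{\Gamma(j+d-1+\nu)}.$$
For large $j$, $F_j(\nu+1)/F_j(\nu)=O(1/j)$ uniformly in $d$. Since $1-b_0/\theta\le e^{-b_0/\theta}\le1$, we obtain $c_j=C_0F_j(\nu)(1-O(1/j))$. Both claims follow for large $j$. For bounded $j$, the first term of the Bessel series gives $a_j(\theta)\gtrsim\theta^je^{-\theta}$, so $c_j\asymp1$. ∎

Put $S(n)=\sum_jc_jm_j/(1+m_j)^2$. Comparing terms gives
$$\frac{t}{1+t}S(n)\le V(n)-V((1+t)n)\le tS(n)\qquad(t>0). \tag{5}$$
For every $j$, we also have
$$V(n)\le\frac{\sigma^2}n\sum_{i\le j}d_i+\sum_{i>j}c_i. \tag{6}$$
In particular, $V(n)\to0$ whenever $\log n/\log d\to\infty$.

**Lemma A.5 (Passive risk).** *If $M\succeq0$ and $\operatorname{tr}(\Pi_jM)=nc_j/\sigma^2$ for all $j$, then $\int1/v_M\le1/V(n)$, and hence $\bar v(M)\ge V(n)$. If $\log n/\log d\to\infty$, then eventually*
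$$\rho(V(n))\le R_{\rm fix}(n)\le R_{\rm rand}(n)\le\rho\big(V((1-o(1))n)\big).$$

*Proof.* Let $\psi=\sum_j\varphi_j/(1+m_j)$. Then $\langle\psi,\varphi\rangle=V(n)$ and $\int\langle\psi,(I+M)\psi\rangle=V(n)$. Cauchy–Schwarz gives $V(n)^2/v_M\le\langle\psi,(I+M)\psi\rangle$. Integrating proves the first claim. Every $n$-point design satisfies its hypothesis.

The function $u\mapsto\rho(1/u)$ is decreasing, and is convex for large $u$. Its tangent at $1/V(n)$ has intercept $O(\sqrt{V(n)})$. Once $V(n)$ is small, that tangent therefore lies below the function on all of $[1,\infty)$. Evaluating at $1/v_D$ and integrating gives the lower bound.

For random sampling, Lemma A.1 first gives $b_i\le V(i\sigma^2/(1+\sigma^2))$, which is $o(1)$ for $i\ge\sqrt n$. A second application gives $\mathbb Ev_D(x)\le V((1-o(1))n)$. Now apply Lemma A.2(b) with $s=1$. ∎

### A.5 Proof of Theorem 4.3(a) and (b)

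Assume the hypotheses of (b), and fix $\delta\in(0,1/12]$. We will prove that, for large $d$,
$$R_{\rm ad}(N)\ge\rho\big(V((1+12\delta)N)\big). \tag{7}$$
Constants may now depend on $\delta$, but never on the algorithm or the realized design. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. Write $V,S,m_j$ for their values at $N$.

**Step 1: the critical degree.** Let $K=\min\{j:m_j\le1\}$ and $\kappa=K/d$. Since $N$ is superpolynomial, $K\to\infty$. Since $d_j\ge2^j$ for $j\le d-3$, we have $\kappa\to0$.

For $j<K$, (4) gives $c_j/m_j=\sigma^2d_j/N\lesssim2^{j-K}c_K$. For $i\ge1$, (4) and Lemma A.4 give
$$m_{K+i}\lesssim\prod_{t=1}^i\frac{K+t}{K+t+d-3}.$$
The first factor is $O(\kappa)$. For large $d$, every factor is at most $(10+t)/(20+t)$, and those with $t\le d-3$ are at most $2/3$. Therefore
$$\sum_{j\le K}\frac{c_j}{1+\delta m_j}\lesssim c_K,\qquad m_{K+i}\lesssim\min\big\{\kappa i^{-10},\,(2/3)^{\min(i,d-3)}\big\}. \tag{8}$$
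The degrees $K-1$ and $K$ contribute $\gtrsim c_K(m_{K-1}^{-1}+m_K)\gtrsim c_K\sqrt\kappa$ to $S$. With $V_0=V(\delta N)$, we obtain
$$c_K\sqrt\kappa\lesssim S\lesssim c_K\asymp K^{-\nu-1},\qquad V\asymp V_0\asymp K^{-\nu}. \tag{9}$$
In particular, $1/S$ is bounded by a power of $d$.

**Step 2: a slowly varying variance bound.** Give the learner an extra initial observation $Y_0$. It consists of every orthonormal harmonic coefficient of $f$, each with independent noise of variance $\sigma^2/(\delta N)$. Put $A=I+\delta N\Sigma/\sigma^2$. For a realized design $D$, the posterior variance is $v=V_0-q^2$, where
$$q(x)=\|B\varphi(x)\|,\qquad B=\big(A^{-1}-(A+M_D)^{-1}\big)^{1/2}.$$
Lemma A.5 and a termwise comparison give
$$\int q^2\le\Delta:=V_0-V((1+\delta)N)\le S/\delta.$$

For a set $E$ of degrees, let $q_E=\|B\sum_{j\in E}\varphi_j\|$. Orthogonality and the bounds $B^2\preceq A^{-1}M_DA^{-1}$ and $B^2\preceq A^{-1}$ give
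$$\int q_E^2\le\min\Big(\Delta,\sum_{j\in E}c_jm_j\Big),\qquad \operatorname{Lip}(q_E)^2\le\sum_{j\in E}\frac{c_je_j}{1+\delta m_j}. \tag{10}$$
Using (8), (9) and $e_{K+i}\lesssim Ki^2$, we get
$$\operatorname{Lip}(q_{\le K})^2\lesssim d\sqrt\kappa S,\qquad \operatorname{Lip}(q_{K+i})^2\lesssim d\sqrt\kappa S\,i^2,\qquad \int q_{K+i}^2\lesssim\sqrt\kappa S\,i^{-10}.$$

The triangle and Cauchy–Schwarz inequalities give
$$q^2\le Q:=(1+\delta^2)q_{\le K}^2+2(1+\delta^{-2})\sum_{i\ge1}i^2q_{K+i}^2.$$
Thus $\int Q\le\Delta+2\delta S$ for large $d$. Since $\|\nabla q_E^2\|_2\le2\operatorname{Lip}(q_E)\|q_E\|_2$, we also have $\|\nabla Q\|_2\lesssim\sqrt d\,\kappa^{1/4}S$. The spherical Poincaré inequality, with constant $1/(d-1)$, gives $\|Q-\int Q\|_2\lesssim\kappa^{1/4}S$.

Define
$$v_0=V_0-\Delta-3\delta S,\qquad v_1=v_0-\kappa^{1/4}S\log^9d.$$
By (5) and (9), $v_0\ge V-4\delta S$ and $v_0,v_1\sim V$. Let $\tilde v$ be $V_0-Q-\delta S$ clipped to $[v_1,v_0]$. Then $0\le v_0-\tilde v\le|Q-\int Q|$, so
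$$\|v_0-\tilde v\|_2+d^{-1/2}\|\nabla\tilde v\|_2\lesssim\kappa^{1/4}S. \tag{11}$$

**Step 3: $\omega\{v<v_1\}$ is negligible.** Put $K'=K+\lceil\log^2d\rceil$ and $t=\kappa^{1/4}\sqrt S\log^4d$. By (10), $\operatorname{Lip}(q_{\le K'})^2\lesssim d\sqrt\kappa S\log^6d$. Hence (2) gives $q_{\le K'}\le\sqrt\Delta+t$ off a set of negligible measure.

By (8), (10) and $\sum_jc_j=1$, the integral $\int q_{>K'}^2$ is negligible. Markov's inequality gives $q_{>K'}\le t$ off another such set. Elsewhere,
$$q^2\le\Delta+O(\kappa^{1/4}S\log^8d)\le V_0-v_1.$$

**Step 4: integration by parts.** Let $\mu$ be the posterior mean, and define
$$\Theta=\int_{v_1}^{\tilde v}p_{v-t}(\mu-h)g(t)\,dt,\qquad \Psi=\int_{v_1}^{\tilde v}\Phi\Big(\frac{\mu-h}{\sqrt{v-t}}\Big)g(t)\,dt,\qquad W=\int_{v_1}^{v_0}g(t)\,dt.$$
Wherever $\tilde v>v_1$, we have $q^2\lesssim S\log^9d$ and $|\nabla v|\le2Lq$, with $L=O(1)$. Throughout the range of integration, therefore,
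$$v-t\ge\delta S,\qquad |\nabla v|/\sqrt{v-t}\lesssim\log^5d. \tag{12}$$
Lemma A.3 and Step 3 give
$$\text{risk}\ge\rho(v_1)+\mathbb E\int\Theta-\text{negligible}. \tag{13}$$

Let $l(x)=\langle w,x\rangle$ be the degree-one part of $\mathbb E[f\mid Y_0]$. Then $w\sim\mathcal N(0,c_*I_d)$, where $c_*=c_1\delta m_1/(1+\delta m_1)\asymp1$. The field $f-l$ is independent of $w$, and its unit directional derivatives have variance at most $L^2$.

Since $\mathbb E\|\nabla f\|_2^2<\infty$, the mean $\mu$ lies in the Sobolev space $H^1$, and $\nabla\mu=\mathbb E[\nabla f\mid\text{data}]$. By (12), $\Psi$ is a smooth function of $(\mu,v,\tilde v)$ with bounded derivatives. Its gradient is
$$\nabla\Psi=\Phi\Big(\frac{\mu-h}{\sqrt{v-\tilde v}}\Big)g(\tilde v)\nabla\tilde v+\int_{v_1}^{\tilde v}p_{v-t}(\mu-h)\Big[\nabla\mu-\frac{(\mu-h)\nabla v}{2(v-t)}\Big]g(t)\,dt,$$
with both terms read as zero where $\tilde v=v_1$.

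Pair this with $\nabla l$, whose norm is at most $|w|$. We have $\langle\nabla\mu,\nabla l\rangle\le|w|^2+|w|\xi$, where
$$\xi=\mathbb E\big[\langle\nabla(f-l),\nabla l\rangle/|w|\ \big|\ \text{data}\big].$$
Given $w$, the variable inside this expectation is centered Gaussian with variance at most $L^2$. By Jensen's inequality, $\mathbb E(\xi-\log d)_+^2$ is negligible. Gaussian tails likewise make the contributions of
$$|w|^2>c_*d+\sqrt d\log d\qquad\text{and}\qquad|\mu-h|>\sqrt{v-t}\,\log d$$
negligible, since $g(t)$ and $(v-t)^{-1/2}$ are bounded by powers of $d$.

Green's identity gives $(d-1)\int\Psi l=\int\langle\nabla\Psi,\nabla l\rangle$. With (11) and (12), we conclude that
$$(d-1)\,\mathbb E\int\Psi l\le c_*d(1+d^{-1/3})\,\mathbb E\int\Theta+O\big(d\,g(v_1)\kappa^{1/4}S\big). \tag{14}$$

**Step 5: evaluating the left side.** Let $\mathcal E$ be the event that $\mu(x)$ and $f(x)$ lie on opposite sides of $h$. Then
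$$|\Psi-W\mathbf 1_{f\ge h}|\le g(v_1)(v_0-\tilde v)+W\big(r(\mu-h,v)+\mathbf 1_{\mathcal E}\big).$$
Both terms in the last bracket have second moment at most the Bayes error. That error is at most $\rho(V_0)\lesssim\sqrt V$, because $Y_0$ alone achieves $\rho(V_0)$.

Since $\operatorname{Cov}(l(x),f(x))=c_*$, we have $\mathbb E[l(x)\mathbf 1_{f(x)\ge h}]=c_*p_1(h)$. Cauchy–Schwarz, (11) and (14) now give
$$\mathbb E\int\Theta\ge Wp_1(h)-O\big(W(V^{1/4}+d^{-1/3})+g(v_1)\kappa^{1/4}S\big).$$
Here $W\le g(v_1)\kappa^{1/4}S\log^9d$, and $\kappa V\lesssim1/d$ because $\nu>1$. The error term is thus $o(S/\sqrt V)$.

Also $\rho(v_0)-\rho(v_1)=W(p_1(h)+O(V))$, and $\rho'\asymp V^{-1/2}$ near $V$. By (13), for large $d$,
$$\text{risk}\ge\rho(v_0)-o(S/\sqrt V)\ge\rho(V-5\delta S).$$
Inequality (5) gives $V((1+12\delta)N)\le V-6\delta S$, which proves (7).

**Completing (b).** Since $\delta$ is arbitrary, (7) and Lemma A.5 give the stated form of both risks. They also give $R_{\rm rand}(\lceil(1+13\delta)N\rceil)\le R_{\rm ad}(N)$ eventually. By (9), the risks are $\asymp K^{-\nu/2}$. Finally, $m_K\le1<m_{K-1}$ and (4) imply $K\log(d/K)\sim\log N$. Hence $K\sim\log N/\log(d/\log N)$.

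**Completing (a).** By passing to subsequences, only polynomial budgets remain. For these, some bounded degree $j$ has $d_j$ within a factor $O(\sqrt d)$ of $N$. Since $\lambda_{d_j}\ge c_j/d_j$, we have $\Lambda(N)\gtrsim d^{-1/2}$. The argument from (3) onward applies unchanged, and gives $\Gamma(N)\le1+3d^{-1/10}+3/N$. ∎

### A.6 Proof of Theorem 4.3(c)

Let $n=\lceil N^{1+1/(9d)}\rceil$, and now write $V,S,m_j$ for their values at $n$. We have $\varepsilon\to0$ and $C^d=N^{o(1)}$ for each constant $C$. The first stage of Algorithm 2 uses at most $N^{1/4+o(1)}$ queries, so the budget is respected.

**Step 1: prediction is local.** Define
$$a_x(z)=\sum_j\frac{m_j}{1+m_j}d_jP_j(\langle x,z\rangle).$$
Orthogonality gives
$$\Big\|\varphi(x)-\int a_x\varphi\Big\|^2=V-S,\qquad \int a_x^2=nS/\sigma^2. \tag{15}$$
Let $Q_x$ be the probability measure proportional to $a_x^2\,\omega$. We claim that
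$$\int|x-z|^2\,Q_x(dz)\lesssim\varepsilon^2. \tag{16}$$

Put $\alpha_j=\sqrt{d_j}\,m_j/(1+m_j)$. The Gegenbauer three-term recurrence gives
$$\int\langle x,z\rangle\,Q_x(dz)=\frac{2\sum_j\beta_j\alpha_j\alpha_{j+1}}{\sum_j\alpha_j^2},\qquad \beta_j=\sqrt{\frac{(j+1)(j+d-2)}{(2j+d)(2j+d-2)}}.$$
For $j\ge j_0=\lceil d/\varepsilon^2\rceil$, we have $2\beta_j\ge1-O(\varepsilon^2)$. In the same range, (4) and Lemma A.4 give $\alpha_{j+1}\ge(1-O(\varepsilon^2))\alpha_j$.

The lower degrees satisfy $\sum_{j\le j_0}\alpha_j^2\le\binom{j_0+d}{d}\le N^{1/2+o(1)}$. At $j_1=\lceil dN^{2/(3d)}\rceil$, we have $d_{j_1}=N^{2/3+o(1)}$ and $c_{j_1}=N^{-o(1)}$. Thus $m_{j_1}\ge1$ and $\alpha_{j_1}^2\ge N^{2/3-o(1)}$. The degrees below $j_0$ therefore carry a fraction $o(\varepsilon^2)$ of $\sum_j\alpha_j^2$. This proves (16).

Applying (6) at $j_0$ also gives $V=o(\varepsilon^2)$.

**Step 2: the final variance.** Fix $x$. Let $v$ be the posterior variance of $f(x)$ given $G$ and the second-stage data. Put $U=\int1/u\le1$.

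By Lemma A.1, $\mathbb E[v\mid G]\le v_M(x)$, where $M=\int\beta\,\varphi\otimes\varphi$ and $\beta(z)=\lfloor N/2\rfloor/((1+\sigma^2)Uu(z))$. Completing squares gives
$$v_M(x)=\sup_y\Big\{2\langle y,\varphi(x)\rangle-\|y\|^2-\int\beta\langle y,\varphi\rangle^2\Big\}\le\Big\|\varphi(x)-\int a_x\varphi\Big\|^2+\int\frac{a_x^2}\beta.$$
By (15),
$$\mathbb E[v\mid G]-V\le S\Big(-1+\frac{Cn}N\int Uu(z)\,Q_x(dz)\Big). \tag{17}$$

**Step 3: conditioning on the boundary.** Given $G$, we have $f(x)\sim\mathcal N(\mu_G,s)$ for a deterministic $s$. Since $\operatorname{Var}(G(x)-f(x))\lesssim\varepsilon^2$, we have $s\lesssim\varepsilon^2$.

The constant component $f_0$ of $f$ enters $G$ only through $f_0+\varepsilon\zeta$. Hence $s\ge c_0\varepsilon^2/(c_0+\varepsilon^2)$, and eventually $V\le s/50$.

Given $G$ and the second-stage locations, the error probability is $\rho_{\mu_G-h,s}(v)$. Also $\mathbb E\rho_{\mu_G-h,s}(V)=\rho(V)$, because $\mu_G\sim\mathcal N(0,1-s)$. Lemma A.2(b) therefore bounds the error at $x$ by
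$$\rho(V)+\rho'(V)\,\tilde{\mathbb E}\big[\mathbb E[v\mid G]-V\big]. \tag{18}$$
Here $\tilde{\mathbb E}$ reweights the law of $G$ by $p_{s-V}(\mu_G-h)/p_{1-V}(h)$. Equivalently, it conditions on $Y=h$, where $Y=\mu_G+\sqrt{s-V}\,Z$.

The variables $Y-f(x)$ and $G(z)-f(z)$ have standard deviation $O(\varepsilon)$, and $\operatorname{Var}Y=1-V$. Given $Y=h$, the Gaussian variable $G(z)-h$ thus has mean and standard deviation $O(\varepsilon+|x-z|)$. Its standard deviation is also at least $c|x-z|-C\varepsilon$, since
$$\operatorname{Var}(f(z)\mid f(x))=1-k(x,z)^2\ge1-k(x,z)\ge c_1|x-z|^2/2.$$
It follows that
$$\big(\tilde{\mathbb E}u(z)^2\big)^{1/2}\lesssim1+|x-z|^2/\varepsilon^2,\qquad \tilde{\mathbb E}[1/u(z)]\lesssim\varepsilon/|x-z|.$$

The integral $\int|x-z|^{-1}\omega(dz)$ is bounded uniformly for $d\ge3$. Hence $\tilde{\mathbb E}U^2\le\tilde{\mathbb E}U\lesssim\varepsilon$. Cauchy–Schwarz and (16) give
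$$\frac nN\,\tilde{\mathbb E}\int Uu(z)\,Q_x(dz)\lesssim\frac nN\sqrt\varepsilon\lesssim N^{-1/(72d)}\to0.$$

By (17) and (18), Algorithm 2 eventually has risk at most $\rho(V)-\rho'(V)S/2$. Lemma A.5 gives $R_{\rm fix}(n)\ge\rho(V)$. Therefore $R_{\rm ad}(N)<R_{\rm fix}(n)$, and $\Gamma(N)>n/N\ge N^{1/(9d)}$. ∎
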